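# Existence of Preferred Answer Sets for Infinite Ordered Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preferred answer set semantics of Van Nieuwenborgh and Vermeir is defined for countable programs with a well-founded order on their rules. We ask which orders guarantee a preferred answer set, and how hard existence is to decide for the others. We show that the countably infinite well-founded orders fall into three classes, given by elementary combinatorial conditions. In the first, a preferred answer set exists whenever an extended answer set does. In the second, existence is a $\boldsymbol\Delta^1_2$ but not a $\boldsymbol\Sigma^1_1$ property of the program. In the third, it is $\boldsymbol\Sigma^1_2$-complete. Only orders of the third class can carry a program with uncountably many, but fewer than continuum many, preferred answer sets, and it is consistent with ZFC that all of them do. We also characterize the orders all of whose programs can be simulated by countable disjunctive programs. As an application, we obtain an exact rule-by-rule translation of ground seminegative disjunctive programs into ordered programs with one function symbol.

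*Keywords:* answer set programming, preference, function symbols, expressiveness, descriptive set theory

## 1 Introduction

An ordered logic program (Van Nieuwenborgh and Vermeir 2006, cited below as VNV) consists of rules with classical negation and a partial order that says which rules matter most. Its semantics has two stages. Conflicts between rules are first resolved in every possible way, which gives the *extended answer sets*. These are then compared by the rules they satisfy, and the optimal ones are the *preferred answer sets*.

The definitions are stated for countable programs, so they cover programs with function symbols. VNV prove that a program without constraints has an extended answer set, and they require the rule order to be well-founded. One might expect these two facts to produce a preferred answer set. They do not.

**Example 1.** A lamp is known to fail eventually, but at each time $n$ we would rather assume that it works. Rules below a line are stronger than those above it.

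$$
\begin{array}{c}
\mathit{broken}(n)\gets\qquad \neg\mathit{fails}\gets\\ \hline
\neg\mathit{broken}(n)\gets\\ \hline
\mathit{broken}(n+1)\gets\mathit{broken}(n)\qquad \mathit{fails}\gets\mathit{broken}(n)\qquad \mathit{fails}\gets\neg\mathit{fails}
\end{array}
$$

The extended answer sets that satisfy all the strongest rules are the sets $M_k$ in which the lamp breaks at time $k$. They are better than all others, and $M_{k+1}$ is better than $M_k$. A scenario in which the lamp never breaks has no derivation of *fails*. Hence no answer set is preferred.

Which rule orders allow this to happen, and how hard is it to recognize? We answer this for every countably infinite well-founded order. Call a set *almost* a chain, or *almost* an antichain, if deleting finitely many elements makes it one. Call an order *wild* if it can be cut into a lower part that is not almost a chain and an upper part that is not almost an antichain. Theorem 2 gives the following trichotomy.

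| Rule order | Existence of a preferred answer set |
|---|---|
| almost an antichain | equivalent to existence of an extended answer set |
| neither almost an antichain nor wild | $\boldsymbol\Delta^1_2$, but not $\boldsymbol\Sigma^1_1$ |
| wild | $\boldsymbol\Sigma^1_2$-complete |

For instance, two unrelated copies of $\omega$ belong to the second class, and three copies belong to the third.

The same boundary governs the number of solutions. On an order that is not wild, a program has either countably many or continuum many preferred answer sets. Every wild order carries a program with exactly as many preferred answer sets as there are constructible reals.

For finite ground programs, VNV show that reasoning with order has the same complexity as reasoning with disjunction. For infinite programs, order turns out to be strictly stronger. We determine exactly which orders can always be replaced by disjunction and negation as failure. If constraints are allowed, a single preference between two rules can already prevent this.

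Section 2 recalls the semantics and characterizes the programs that have a preferred answer set under every order. Section 3 proves the trichotomy and draws consequences for finite programs with function symbols. Section 4 contains the comparison with disjunctive programs and discusses earlier work. Section 5 uses the failure of existence to simulate seminegative disjunctive programs exactly, and Section 6 lists some open questions. The longer verifications are collected in the appendix.

## 2 Infinite Ordered Programs

### 2.1 Preliminaries and Notation

**Programs.** A *literal* is an atom $a$ or its negation $\neg a$, with $\neg\neg a=a$. A *rule* has the form $l\gets\beta$ or, if it is a *constraint*, the form $\gets\beta$. Here $l$ is a literal and $\beta$ is a finite set of literals. A *simple program* is a countable family of rules.

An *order* is a countable set $X$ with a well-founded strict partial order $<$, in which smaller elements are stronger. For $G\subseteq X$ we put $\mathit{up}(G)=\{r\mid g\le r\text{ for some }g\in G\}$. A *program on* $X$ places a rule at each element of $X$, and we identify the element with its rule. As in VNV, a rule may occur at several places. Unused places receive a *filler* $z\gets z$, where $z$ occurs in no other rule.

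**Extended answer sets.** An *interpretation* $M$ is a consistent set of literals. A rule is *applicable* if its body is included in $M$, and *applied* if, in addition, it has a head that belongs to $M$. It is *violated* if it is applicable but not applied, and *satisfied* otherwise. The *reduct* $P_M$ is the set of rules of $P$ that $M$ satisfies.

Unfolding the definition in VNV, $M$ is an *extended answer set* iff

- **(E1)** every literal of $M$ has a finite derivation by applied rules, and
- **(E2)** every applicable rule has a head $l$, and $l\in M$ or $\neg l\in M$.

In that case $M=P_M^\star$, where $S^\star$ is the least set of literals closed under the non-constraint rules of $S$.

**Preference.** For $S,S'\subseteq X$, we write $S\sqsubseteq S'$ if every element of $S'\setminus S$ lies above an element of $S\setminus S'$. For extended answer sets, $N\sqsubseteq M$ means $P_N\sqsubseteq P_M$.

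In passing from $M$ to $N$, the rules of $P_N\setminus P_M$ are *gained* and those of $P_M\setminus P_N$ are *lost*. Thus $N\sqsubseteq M$ says that every lost rule is *countered* by a stronger gained rule. We say that $N$ *improves* $M$, written $N\sqsubset M$, if both are extended answer sets, $N\sqsubseteq M$ and $N\ne M$. An extended answer set is *preferred* if nothing improves it. The set of preferred answer sets is denoted $\mathit{pref}(P)$.

We use Theorems 7, 3, 6 and 5 of VNV, in this form:

- **(F1)** The relation $\sqsubseteq$ is a partial order.
- **(F2)** If $M,N$ are extended answer sets and $P_M\subseteq P_N$, then $M=N$.
- **(F3)** A program without constraints has an extended answer set.
- **(F4)** The extended answer sets are the ordinary answer sets of the program obtained by adding $\mathit{not}\ \neg l$ to the body of each rule with head $l$.

Well-foundedness also gives:

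- **(F5)** $S\sqsubseteq S'$ iff every minimal element of the symmetric difference $S\triangle S'$ belongs to $S$.

**Complexity.** Fix a countably infinite alphabet. Interpretations are then points of a Cantor space. The programs on $X$ form a Polish space, as a countable power of the discrete set of rules. The relations "$M$ is an extended answer set of $P$" and "$N$ improves $M$ in $P$" are Borel. Hence $\mathit{pref}(P)$ is $\boldsymbol\Pi^1_1$, and

$$\mathit{Ex}(X)=\{P\mid P\text{ is a program on }X\text{ and }\mathit{pref}(P)\neq\emptyset\}$$

is $\boldsymbol\Sigma^1_2$. Hardness for boldface classes refers to continuous reductions.

A *tree* $T$ is a set of pairs $(\sigma,\tau)\in 2^k\times\omega^k$, for $k\ge0$, that contains the empty pair and is closed under initial segments. A *branch* is a pair $(\xi,\eta)\in2^\omega\times\omega^\omega$ all of whose initial segments lie in $T$. We put

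$$A(T)=\{\xi\in2^\omega\mid\text{no }(\xi,\eta)\text{ is a branch of }T\}.$$

Trees *on $\omega$* are defined in the same way, without the first coordinate. The following facts are standard (Kechris 1995; Moschovakis 2009).

- The sets $A(T)$ are the $\boldsymbol\Pi^1_1$ subsets of $2^\omega$. Recursive trees give the $\Pi^1_1$ subsets, some of which are not Borel.
- The set $\{T\mid A(T)\ne\emptyset\}$ is $\boldsymbol\Sigma^1_2$-complete. Every $\Sigma^1_2$ set of integers has the form $\{n\mid A(T_n)\neq\emptyset\}$, with $T_n$ uniformly recursive.
- The trees on $\omega$ without a branch form a $\boldsymbol\Pi^1_1$-complete set.
- A set that is both $\boldsymbol\Sigma^1_1$ and $\boldsymbol\Pi^1_1$ is Borel.
- An uncountable $\boldsymbol\Sigma^1_1$ set contains a nonempty perfect set.

### 2.2 Programs That Tolerate Every Order

Before fixing the order, we settle the easier question in which the program is fixed.

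**Definition 1.** A set of rules of a simple program $R$ is **attainable** if some extended answer set of $R$ satisfies all of them. $R$ is **compact** if a set of rules is attainable whenever its finite subsets are.

Satisfying a rule is a clopen condition. So $R$ is compact if its extended answer sets form a closed set, for example if each literal depends on only finitely many rules.

**Theorem 1.** *Let $R$ be a simple program that has an extended answer set. Then $R$ has a preferred answer set under every well-founded order iff $R$ is compact.*

*Proof.* $\boxed{\Rightarrow}$ Let $\{r_0,r_1,\dots\}$ be a counterexample to compactness. Put $r_0<r_1<\cdots$ and place all other rules above these. Each extended answer set violates a first $r_k$. It is improved by any extended answer set that satisfies $r_0,\dots,r_k$.

$\boxed{\Leftarrow}$ Extend $<$ to a well-ordering $\prec$. Go through the rules along $\prec$, keeping a rule if it is attainable together with those already kept. By compactness, the kept rules remain attainable at limit stages. Let $M$ satisfy all kept rules; it then satisfies no rejected rule.

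Suppose that $N\sqsubset M$. By (F5), the $\prec$-first rule on which the two reducts differ is gained. This rule was rejected although $N$ satisfies it together with all rules kept before it, a contradiction. ∎

## 3 Rule Orders and the Existence of Preferred Answer Sets

### 3.1 Definitions and Main Result

**Definition 2.** A subset of an order $X$ is **almost a chain** (**almost an antichain**) if it becomes a chain (an antichain) when finitely many elements are deleted. A **wide base** is a downward closed subset of $X$ that is not almost a chain. $X$ is **wild** if the complement of some wide base is not almost an antichain.

By considering a maximal family of disjoint pairs, one sees that a set fails to be almost a chain iff it contains infinitely many disjoint incomparable pairs. The same holds for antichains and comparable pairs.

Intuitively, a wide base has room for continuum many candidates that cannot be compared with each other. Infinitely many comparable pairs outside the base then allow each candidate to be eliminated separately.

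**Example 2.** An infinite well-ordering has no wide base, so it is not wild. In two unrelated copies of $\omega$, a wide base must meet both copies in infinite sets and is therefore the whole order. So this order is not wild either.

Three unrelated copies of $\omega$ are wild, with two of them as the base. An order with two infinite levels is also wild, with an infinite and co-infinite part of the stronger level as the base.

**Theorem 2.** *Let $X$ be a countably infinite well-founded order.*

1. *If $X$ is almost an antichain, then a program on $X$ has a preferred answer set iff it has an extended answer set. The set $\mathit{Ex}(X)$ is $\boldsymbol\Sigma^1_1$-complete and contains every program without constraints.*
2. *If $X$ is neither almost an antichain nor wild, then $\mathit{Ex}(X)$ is $\boldsymbol\Delta^1_2$ and $\boldsymbol\Pi^1_1$-hard. In particular, it is not $\boldsymbol\Sigma^1_1$.*
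3. *If $X$ is wild, then $\mathit{Ex}(X)$ is $\boldsymbol\Sigma^1_2$-complete.*

*In cases 2 and 3, hardness holds for programs without constraints. In particular, some such program on $X$ has no preferred answer set.*

The next two subsections prove the upper and the lower bounds.

### 3.2 Orders That Are Not Wild

Throughout this subsection, $P$ is a program on $X$. The first lemma exploits the maximality of reducts.

**Lemma 1.** *Let $H,F\subseteq X$, where $F$ is finite and $X\setminus(H\cup F)$ is an antichain. A $\sqsubset$-chain of extended answer sets whose reducts agree on $H$ has at most $2^{|F|}$ members.*

*Proof.* Otherwise two members $N\sqsubset M$ have reducts that agree on $H\cup F$. Their difference is an antichain, so by (F5) no rule is lost. This contradicts (F2). ∎

Next we single out the improvements that a countable set of competitors can account for.

**Definition 3.** Let $N\sqsubset M$, and let $G$ be the set of minimal elements of $P_N\triangle P_M$. The improvement is **narrow** if $G$ is finite and $X\setminus\mathit{up}(G)$ is almost a chain.

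**Lemma 2.** *There is a countable set $\mathcal N$ of extended answer sets such that every extended answer set with a narrow improvement is improved by a member of $\mathcal N$.*

Lemma 2 holds for every order. If the order is not wild, it covers all improvements that Lemma 1 does not.

**Lemma 3.** *Suppose that $X$ is not wild. Let $H$ be the set of those $r\in X$ for which $\mathit{up}(\{r\})$ is not almost an antichain. Then $X\setminus H$ is almost an antichain, and every improvement that changes the reduct on $H$ is narrow.*

*Proof.* Suppose that $X\setminus H$ contains disjoint pairs $g_i<h_i$ for $i\in\omega$. By Ramsey's theorem and well-foundedness, we may assume that the $g_i$ form an increasing chain or an antichain.

In the first case, $\mathit{up}(\{g_0\})$ contains all the pairs, so $g_0\in H$. In the second case, $\mathit{up}(\{g_0,g_2,\dots\})$ contains infinitely many of the pairs, and its complement contains the antichain $\{g_1,g_3,\dots\}$, so $X$ is wild. Both cases are contradictory.

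Now let $N\sqsubset M$ change the reduct on $H$, and let $G$ be as in Definition 3. Since $H$ is downward closed, $G$ contains some $r\in H$. Since $X$ is not wild, $X\setminus\mathit{up}(\{r\})$ is almost a chain. This set contains the antichain $G\setminus\{r\}$, which is therefore finite. It also contains $X\setminus\mathit{up}(G)$. Hence the improvement is narrow. ∎

**Theorem 3.** *Suppose that $X$ is not wild. Then $\mathit{Ex}(X)$ is $\boldsymbol\Delta^1_2$. Moreover, for every program $P$ on $X$, the set $\mathit{pref}(P)$ is countable or contains a nonempty perfect set.*

*Proof.* Take $\mathcal N$ from Lemma 2, and let $Z$ be the set of extended answer sets that no member of $\mathcal N$ improves. This set is Borel. By transitivity, every improvement of a member of $Z$ is again in $Z$. Hence $\mathit{pref}(P)=\min Z$, the set of $\sqsubseteq$-minimal members of $Z$.

No member of $Z$ has a narrow improvement. By Lemma 3, comparable members of $Z$ have reducts that agree on $H$. By Lemma 1, the chains in $Z$ have bounded finite size.

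It follows that $\mathit{pref}(P)=\emptyset$ implies $Z=\emptyset$. Therefore $P\notin\mathit{Ex}(X)$ iff there is a sequence $N_0,N_1,\dots$ of interpretations such that every extended answer set is improved by some $N_i$. This condition is $\boldsymbol\Sigma^1_2$, which proves the first claim.

For the second claim, we show by induction on $h$ that, if $Y$ is a Borel set of extended answer sets whose chains have at most $h$ members, then $\min Y$ is countable or contains a nonempty perfect set. For $h=0$ the set $Y$ is empty.

For $h>0$, let $B$ consist of the least members of the $h$-element chains in $Y$. Then $B$ is $\boldsymbol\Sigma^1_1$ and $B\subseteq\min Y$. If $B$ is uncountable, we are done. Otherwise

$$Y'=\{M\in Y\mid\text{there is no }N\in B\text{ with }N\sqsubseteq M\}$$

is Borel and has no $h$-element chain. It is downward closed in $Y$, so $\min Y=B\cup\min Y'$. The induction hypothesis for $Y'$ completes the proof. ∎

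### 3.3 Wild Orders

We first turn Example 1 into a device that rejects every answer set containing a given atom $c_0$. It needs only disjoint comparable pairs, so it fits into any order that is not almost an antichain.

**Definition 4.** The **ladder** $\Gamma$ consists of the following rules, for all $n\ge0$.

$$
\begin{array}{lll}
\mathit{go}_n:\ c_{n+1}\gets c_n\quad & \mathit{stop}_n:\ \neg c_{n+1}\gets c_n\quad & f:\ p_0\gets\\
\neg p_0\gets\neg c_{n+1} & p_{n+1}\gets\neg c_{n+1} & p_{n+1}\gets p_n\\
t_n:\ \neg p_n\gets p_n & t'_n:\ \neg p_n\gets p_n,p_{n+1}
\end{array}
$$

An order **respects** $\Gamma$ if $t'_0<f$ and, for all $n$, $t_n<\mathit{go}_n$ and $t'_{n+1}<\mathit{stop}_n$. We put

$$J=\{p_n\mid n\ge0\},\qquad L_k=\{c_0,\dots,c_k,\neg c_{k+1},\neg p_0\}\cup\{p_n\mid n>k\}.$$

Intuitively, the $p_n$ are penalties. Once $c_0$ is derived, one may climb the ladder. Stopping at rung $k$ can cancel the penalties $p_0,\dots,p_k$, but never stopping cancels none.

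**Lemma 4.** *Let $Q$ be a simple program that does not mention the atoms of $\Gamma$, except that the literal $c_0$ may occur as a head. Give $Q\cup\Gamma$ a well-founded order that respects $\Gamma$.*

1. *The extended answer sets without $c_0$ are the sets $N\cup J$, where $N$ is an extended answer set of $Q$ without $c_0$.*
2. *If $N$ is an extended answer set of $Q$ with $c_0$, then $N\cup L_0$ is an extended answer set. In passing to it from one that includes $J$, the rules $t_0,t'_0$ are gained, and no rule of $\Gamma$ other than $\mathit{go}_0$ and $f$ is lost.*
3. *No preferred answer set contains $c_0$.*

The second ingredient guesses a sequence $\xi$ and, optionally, a proof that $\xi\notin A(T)$. For a finite or infinite binary sequence $\sigma$, let

$$[\sigma]=\{x_i\mid\sigma(i)=1\}\cup\{\neg x_i\mid\sigma(i)=0\}.$$

**Definition 5.** For a tree $T$, the program $Q(T)$ contains the following rules, for all $i,n,m$ with $m\neq n$.

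$$
\begin{array}{llll}
x_i\gets & \neg x_i\gets & s\gets & \neg s\gets\\
y_{i,n}\gets\quad & \neg y_{i,n}\gets s & \neg y_{i,n}\gets y_{i,m}\quad & c_0\gets y_{i,n}\\
\neg e\gets e & e\gets s,y_{i,n}\quad & e\gets y_{i,n},y_{i,m}
\end{array}
$$

For each pair $(\sigma,\tau)\notin T$, of length $k$, it also contains

$$e\gets[\sigma],\,y_{0,\tau(0)},\dots,y_{k-1,\tau(k-1)}.\tag{1}$$

We put

$$
\begin{aligned}
I_\xi&=[\xi]\cup\{s\}\cup\{\neg y_{i,n}\mid i,n\geq0\},\\
W_{\xi,\eta}&=[\xi]\cup\{\neg s,c_0\}\cup\{y_{i,\eta(i)}\mid i\ge0\}\cup\{\neg y_{i,n}\mid n\ne\eta(i)\}.
\end{aligned}
$$

Here $s$ means that no proof is offered, and $e$ signals a faulty proof.

**Lemma 5.** *The extended answer sets of $Q(T)$ without $e$ are the sets $I_\xi$, for $\xi\in2^\omega$, and the sets $W_{\xi,\eta}$, for branches $(\xi,\eta)$ of $T$. Those with $e$ contain $c_0$. In passing from $I_\xi$ to $W_{\xi,\eta}$, the rule $\neg s\gets$ is gained, and $s\gets$ is the only rule lost.*

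A wide base keeps different sequences $\xi$ from competing.

**Lemma 6.** *Let $D$ be a wide base of $X$. The facts $x_i\gets$ and $\neg x_i\gets$ can be placed in $D$, with fillers on the rest of $D$, in such a way that $N\sqsubseteq M$ implies that $N$ and $M$ include the same set $[\xi]$, whatever rules are placed outside $D$.*

*Proof.* We find disjoint pairs $\{u_i,v_i\}\subseteq D$ such that no element of pair $j$ is below an element of pair $i$ when $j\ge i$. If $D$ contains an infinite antichain, this is immediate.

Otherwise, take infinitely many disjoint incomparable pairs. By Ramsey's theorem and well-foundedness, we may assume that $u_0<u_1<\cdots$ and $v_0<v_1<\cdots$. For $j\ge i$, the relation $u_j<v_i$ would give $u_i<v_i$, and $v_j<u_i$ would give $v_i<u_i$. So these pairs are as required.

Place $x_i\gets$ at $u_i$ and $\neg x_i\gets$ at $v_i$. By (E2), every extended answer set contains $x_i$ or $\neg x_i$. If $i$ is the first index at which $M$ and $N$ differ, then one of the two facts with index $i$ is lost, and no rule below it is gained. ∎

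**Theorem 4.** *Let $X$ be wild. There are a set $K$ of literals and a continuous map $T\mapsto P_T$, from trees to constraint-free programs on $X$, such that*

$$\mathit{pref}(P_T)=\{[\xi]\cup K\mid\xi\in A(T)\}.$$

*Proof.* Let $D$ be a wide base such that $U=X\setminus D$ is not almost an antichain. Fill $D$ as in Lemma 6. Put $\neg e\gets e$ at a minimal element of $U$, so that only $x$-facts and fillers lie below it.

The rest of $U$ contains infinitely many disjoint comparable pairs. Use every second pair to respect $\Gamma$ and to put $\neg s\gets$ below $s\gets$. This is possible because the required pairs of rules are disjoint.

Infinitely many places remain, and they receive the other rules of $Q(T)\cup\Gamma$ and fillers. We reserve one place for each possible rule (1), and put a filler there if $(\sigma,\tau)\in T$. The resulting program $P_T$ depends continuously on $T$.

By Lemmas 4 and 5, the sets $I_\xi\cup J$ are extended answer sets, and no others can be preferred. They have the form $[\xi]\cup K$ for a fixed $K$.

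If $(\xi,\eta)$ is a branch of $T$, then $W_{\xi,\eta}\cup L_0$ improves $I_\xi\cup J$. Indeed, at most $s\gets$, $\mathit{go}_0$ and $f$ are lost, and they are countered by $\neg s\gets$, $t_0$ and $t'_0$.

Conversely, let $M$ improve $I_\xi\cup J$. By Lemma 6, $M$ includes $[\xi]$. If $e\in M$, then $\neg e\gets e$ is lost and nothing below it is gained. Hence $e\notin M$. Since $M\ne I_\xi\cup J$, the $Q(T)$-part of $M$ is $W_{\xi,\eta}$ for some branch $(\xi,\eta)$. Thus $\xi\notin A(T)$. ∎

*Proof of Theorem 2.* Case 3 follows from Theorem 4. For the other cases, let $T$ be a tree on $\omega$, and omit the $x$-facts and the sets $[\sigma]$ from $Q(T)$. Lemma 5 then holds with $\xi$ omitted.

In case 2, the upper bound is Theorem 3. The proof of Theorem 4, with $D=\emptyset$ and $U=X$, gives a constraint-free program on $X$ that depends continuously on $T$. It has a preferred answer set iff $T$ has no branch.

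In case 1, Lemma 1 with $H=\emptyset$ bounds the size of all chains. So a preferred answer set exists iff an extended answer set does. This is a $\boldsymbol\Sigma^1_1$ condition, and by (F3) it holds in the absence of constraints. For hardness, add $\gets s$ and $\gets e$ to $Q(T)$ and place the rules anywhere, again with reserved places for the rules (1). By Lemma 5, an extended answer set exists iff $T$ has a branch. ∎

### 3.4 Finite Programs with Function Symbols

Wild orders arise from very simple syntax. A *two-module program* is a finite set of rules with variables and function symbols, divided into a strong and a weak module. It stands for its ground instantiation, in which every instance of a strong rule lies below every instance of a weak rule.

**Theorem 5.** *From a recursive tree $T$ one can compute a constraint-free two-module program whose preferred answer sets are, up to the naming of atoms, the sets $[\xi]\cup K_T$ with $\xi\in A(T)$. Here $K_T$ does not depend on $\xi$.*

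**Corollary 1.** *Deciding whether a two-module program has a preferred answer set is $\Sigma^1_2$-complete under many-one reductions, even without constraints.*

*Proof.* Being an extended answer set and being an improvement are arithmetical relations, which gives membership. Hardness follows from Theorem 5. ∎

By Theorem 3, a program on an order that is not wild has at most $\aleph_0$ or exactly $2^{\aleph_0}$ preferred answer sets. This cannot be proved in ZFC for any wild order.

**Corollary 2.** *Every wild order carries a constraint-free program with exactly $|\omega_1^L|$ preferred answer sets, and there is a constraint-free two-module program with this property. Relative to the consistency of ZFC, this number can be $\aleph_0$, can be $2^{\aleph_0}$, and can lie strictly between the two.*

*Proof.* The constructible reals form a $\Sigma^1_2$ set of cardinality $|\omega_1^L|$. By the Kondô–Addison uniformization theorem, every $\Sigma^1_2$ set is a one-to-one projection of a $\Pi^1_1$ set (Moschovakis 2009). Hence there is a recursive tree $T$ for which ZFC proves $|A(T)|=|\omega_1^L|$. Apply Theorems 4 and 5 to it.

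The three values are taken, respectively, after collapsing $\omega_1^L$, in $L$ itself, and after adding $\aleph_2$ Cohen reals to $L$ (Jech 2003). ∎

## 4 Relationship to Other Approaches

### 4.1 Negation as Failure and Disjunction

Marek, Nerode and Remmel (1994) showed that the stable models of finite predicate programs correspond to the branches of recursive trees. Our use of trees follows theirs. Eiter and Gottlob (1997) proved that, with function symbols, disjunction adds no expressive power: cautious reasoning defines exactly the $\Pi^1_1$ relations, with or without it. Zhang and Zhang (2017) gave a translation from disjunctive to normal programs over infinite structures.

Order does not collapse in this way. Say that a program $P'$, read under the ordinary answer set semantics, **simulates** an ordered program $P$ if $\mathit{pref}(P)$ consists of the restrictions of the answer sets of $P'$ to the literals over the atoms of $P$. We allow $P'$ to use new atoms, and we do not require it to be computable from $P$.

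**Definition 6.** An order is **rich** if the complement of some wide base is infinite and is not an antichain.

Every wild order is rich. The converse fails, since an infinite order with just one comparable pair is rich.

**Theorem 6.** *For a countable well-founded order $X$, the following are equivalent, where programs may contain constraints.*

1. *$X$ is not rich.*
2. *The set $\mathit{pref}(P)$ is Borel for every program $P$ on $X$.*
3. *Every program on $X$ is simulated by a countable non-disjunctive program with negation as failure.*
4. *Every program on $X$ is simulated by a countable disjunctive program with negation as failure.*

*Deciding whether a literal belongs to some preferred answer set of a program on $X$ is $\boldsymbol\Delta^1_2$ if these conditions hold, and $\boldsymbol\Sigma^1_2$-complete otherwise.*

The proof shows that any simulated program has a Borel set of preferred answer sets. By Theorem 5, there is therefore a constraint-free two-module program that no countable disjunctive program simulates.

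### 4.2 Circumscription

Example 1 is a relative of the satisfiable theories without minimal models studied by Etherington, Mercer and Reiter (1985). Lifschitz (1986) gave sufficient conditions for circumscription to be satisfiable, and Theorem 1 is in that spirit.

The closest predecessor of Corollary 1 is the theorem of Schlipf (1987) that having a countably infinite minimal model is a $\Sigma^1_2$-complete property of first-order sentences. So this level of complexity was already known for minimization over first-order theories. Theorems 2, 3 and 6 determine, among all well-founded priority orders, those for which ordered programs reach it. We know of no earlier classification of this kind.

### 4.3 Priority Orders

The lifting of $<$ to $\sqsubseteq$ is an instance of the lexicographic combination studied by Grosof (1991) and by Andréka, Ryan and Schobbens (2002). For finite default theories, Rintanen (1998) showed that total priorities can make reasoning easier than partial ones.

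Two ideas in Definition 5 come from the finite case. Guessing facts that make candidates incomparable occur in the $\Sigma^P_2$-hardness proof of VNV. A candidate that loses to each of its counterexamples is the principle behind the saturation technique of Eiter and Gottlob (1995).

## 5 Application: An Exact Simulation of Disjunction

VNV simulate negation as failure and positive disjunction separately. Their translation of programs that combine the two yields the minimal possible models, which need not be answer sets (VNV, Example 10 and Theorem 12).

There is an obstacle to doing better. A finite ground ordered program has a preferred answer set iff it has an extended answer set, and this is an NP question. The same holds if both are required to satisfy all minimal rules. Existence of an answer set for a disjunctive program is $\Sigma^P_2$-complete (Eiter and Gottlob 1995). So there is no exact polynomial-time translation into finite ground ordered programs unless $\mathrm{NP}=\Sigma^P_2$.

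The ladder, written as eight rules with one unary function symbol, removes this obstacle.

**Definition 7.** Let $P$ be a countable ground seminegative disjunctive program. Its rules have the form $\alpha\gets\beta,\mathit{not}\ \gamma$, where $\alpha,\beta,\gamma$ are finite sets of atoms. For each atom $a$ of $P$, take new atoms $a'$ and $a^\circ$, and extend these notations and $\neg$ to sets.

The ordered program $O(P)$ has two levels. The stronger one contains $\neg e\gets e$, the rules $t_n,t'_n$ of $\Gamma$, and the facts $a\gets$ and $\neg a\gets$ for each atom $a$. The weaker one contains the rest of $\Gamma$, the rule $c_0\gets e$, the rules

$$a'\gets\qquad\neg a'\gets\qquad a^\circ\gets\neg a\qquad a^\circ\gets a'\qquad e\gets a',\neg a\qquad c_0\gets a'$$

for each atom $a$, and the rule

$$e\gets\beta,\neg\beta',\neg\gamma,\alpha^\circ$$

for each rule of $P$. The atom $e$ and the atoms of $\Gamma$ are new.

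Intuitively, $a'$ proposes to drop $a$ from a candidate model, and $a^\circ$ says that $a$ is absent afterwards.

**Theorem 7.** *Taking the atoms of $P$ that occur positively is a bijection from the preferred answer sets of $O(P)$ onto the answer sets of $P$.*

*Proof.* The rules outside $\Gamma$ have exactly one extended answer set $N(M,Y)$ for each pair $M,Y$ of sets of atoms of $P$. Here $M$ records the true atoms $a$, and $Y$ records the true atoms $a'$.

This set omits $e$ iff $Y\subseteq M$ and $M\setminus Y$ is a model of the Gelfond–Lifschitz reduct $P^M$. It omits $c_0$ iff, in addition, $Y=\emptyset$. By Lemma 4, the only candidates for preferred answer sets are the sets $N(M,\emptyset)\cup J$ in which $M$ is a model of $P^M$.

An improvement of such a set cannot lose a rule of the stronger level. So it has the same $M$ and omits $e$. Being a different set, it has $Y\ne\emptyset$. Hence $M$ is not a minimal model of $P^M$.

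Conversely, let $\emptyset\ne Y\subseteq M$ be such that $M\setminus Y$ is a model of $P^M$. Passing to $N(M,Y)\cup L_0$ gains $t_0$ and loses no rule of the stronger level, so it is an improvement. Thus the candidate is preferred iff $M$ is a minimal model of $P^M$. ∎

## 6 Conclusions and Directions for Further Research

Well-foundedness makes the comparison of answer sets a partial order. It guarantees an optimum for all constraint-free programs only when the rule order is almost an antichain. Among the remaining orders, wildness determines both whether existence is $\boldsymbol\Sigma^1_2$-complete and whether an intermediate number of solutions can occur. The weaker condition of richness determines when order goes beyond disjunction.

Several questions remain. We have not located $\mathit{Ex}(X)$ inside $\boldsymbol\Delta^1_2$ for the individual orders of the middle class. For compact programs, Theorem 1 settles existence, but we do not know which orders keep their preferred answer sets Borel. Finally, (F2) fails for ordered programs with negation as failure, so their classification by order may be different.

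## Appendix: Proofs

The next lemma is a variant of the classical fact that a countable lexicographic power of $\{0,1\}$ has no uncountable descending sequence.

**Lemma 7.** *Let $D$ be an order that is almost a chain. Every family $\mathcal S$ of subsets of $D$ has a countable subfamily $\mathcal S_0$ such that, for each $S\in\mathcal S$, some $S_0\in\mathcal S_0$ satisfies $S_0\sqsubseteq S$.*

*Proof.* Let $F$ be finite and such that $C=D\setminus F$ is a chain, hence well-ordered. By dividing $\mathcal S$ into finitely many parts, we may assume that all its members agree on $F$.

Define $V\subseteq C$ by recursion along $C$. Put $r$ into $V$ iff some member of $\mathcal S$ contains $r$ and agrees with $V$ on the elements of $C$ below $r$. In that case, choose such a member $S_r$. Let $\mathcal S_0$ consist of the sets $S_r$ and, if there is one, the member whose intersection with $C$ is $V$.

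Let $S\in\mathcal S$ with $S\cap C\ne V$, and let $r$ be the first element of $C$ on which they differ. If $r\in S$, then $S$ itself shows that $r\in V$, which is impossible. So $r\in V\setminus S$. Now $r$ is the least element of $S_r\triangle S$ and belongs to $S_r$. By (F5), $S_r\sqsubseteq S$. ∎

**Proof of Lemma 2.** Consider a finite nonempty $G\subseteq X$ such that $D=X\setminus\mathit{up}(G)$ is almost a chain. Apply Lemma 7 to

$$\{P_N\cap D\mid N\text{ is an extended answer set and }G\subseteq P_N\},$$

and choose one such $N$ for each member of the countable subfamily. Let $\mathcal N$ collect these choices over the countably many sets $G$.

Let $N\sqsubset M$ be narrow, with $G$ as in Definition 3. By (F5), $G\subseteq P_N\setminus P_M$. The difference of the reducts lies in $\mathit{up}(G)$, so $P_N\cap D=P_M\cap D$. Hence some $N'\in\mathcal N$ satisfies $G\subseteq P_{N'}$ and $P_{N'}\cap D\sqsubseteq P_M\cap D$.

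In passing from $M$ to $N'$, all of $G$ is gained. A lost rule in $D$ is countered within $D$, and a lost rule outside $D$ is countered by an element of $G$. Thus $N'\sqsubset M$. ∎

**Proof of Lemma 4.** No body in $Q$ mentions an atom of $\Gamma$, and no head in $\Gamma$ mentions $c_0$. By (E1) and (E2), the extended answer sets of $Q\cup\Gamma$ are therefore the sets $N\cup S$, where $N$ is an extended answer set of $Q$ and

- $S$ is an extended answer set of $\Gamma$, if $c_0\notin N$;
- $S$ is an extended answer set of $\Gamma\cup\{c_0\gets\}$, if $c_0\in N$.

The rules $t_n,t'_n$ are never applied in a consistent set, so no $\neg p_{n+1}$ has a derivation. Because of $f$, the set $S$ contains $p_0$ or $\neg p_0$.

If $p_0\in S$, then $J\subseteq S$ by (E2). If $\neg p_0\in S$, then by (E1) the set $S$ contains some $\neg c_{k+1}$, hence $c_0,\dots,c_k$, and no other $c$-literal. The atoms $p_n$ with $n>k$ are then forced, and the others have no derivation. So $S=L_k$.

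If $c_0\notin N$, no $c$-literal has a derivation, and $S=J$ is the unique possibility. It satisfies (E1) and (E2). This proves part 1.

If $c_0\in N$, every $L_k$ satisfies (E1) and (E2). The rules of $\Gamma$ that it violates are exactly

$$f,\qquad\mathit{go}_k,\qquad\mathit{stop}_n\ (n<k),\qquad t_n,t'_n\ (n>k).$$

An interpretation that includes $J$ violates all $t_n$ and $t'_n$. Taking $k=0$ gives part 2.

For part 3, let $c_0\in N$. If $J\subseteq S$, then $N\cup L_0$ improves $N\cup S$ by part 2. If $S=L_k$, then passing to $N\cup L_{k+1}$ loses only $\mathit{go}_{k+1}$ and $\mathit{stop}_k$. These are countered by the gained rules $t_{k+1}$ and $t'_{k+1}$. ∎

**Proof of Lemma 5.** Let $N$ be an extended answer set. By (E2), it contains each of the atoms $x_i$, $s$, $y_{i,n}$ or its negation. In particular, it includes some $[\xi]$.

Neither $\neg e$ nor $\neg c_0$ has a derivation by applied rules, so $N$ satisfies all rules with head $e$ or $c_0$. Since the empty pair lies in $T$, every rule with head $e$ has an atom $y_{i,n}$ in its body. Hence $e\in N$ implies $c_0\in N$.

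Suppose that $e\notin N$. If $s\in N$, then $N$ contains no $y_{i,n}$, so $N=I_\xi$.

If $\neg s\in N$, then for each $i$ it contains at most one $y_{i,n}$. It also contains at least one, because either $y_{i,0}\in N$, or $\neg y_{i,0}$ was derived from some $y_{i,m}$. So $N=W_{\xi,\eta}$ for some $\eta$. No rule (1) is applicable, so $(\xi,\eta)$ is a branch.

Conversely, the sets $I_\xi$, and the sets $W_{\xi,\eta}$ for branches $(\xi,\eta)$, satisfy (E1). Apart from the $x$-facts contradicting $[\xi]$, the set $I_\xi$ violates exactly $\neg s\gets$ and all facts $y_{i,n}\gets$. Apart from the same $x$-facts, $W_{\xi,\eta}$ violates exactly $s\gets$ and the facts $y_{i,n}\gets$ with $n\ne\eta(i)$. This gives (E2) and the last claim. ∎

**Proof of Theorem 5.** Write the indexed atoms of $Q(T)\cup\Gamma$ as $x(I)$, $y(I,N)$, $c(N)$ and $p(N)$, with numerals built from $0$ and $\mathit{succ}$. Guard their variables by a predicate for numerals, and express $m\ne n$ by a predicate for distinct numerals. Both predicates have finite definite definitions. All rules other than (1) now become finitely many rules with variables.

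Replace the rules (1) by

$$
\begin{aligned}
\mathit{seq}(0,\mathit{nil})&\gets\\
\mathit{seq}(\mathit{succ}(I),\mathit{cons}(1,N,L))&\gets\mathit{seq}(I,L),\,x(I),\,y(I,N)\\
\mathit{seq}(\mathit{succ}(I),\mathit{cons}(0,N,L))&\gets\mathit{seq}(I,L),\,\neg x(I),\,y(I,N)\\
e&\gets\mathit{seq}(I,L),\,\mathit{out}(L).
\end{aligned}
$$

Definite programs define all recursive relations, effectively in an index (Tärnlund 1977). So we can add a finite definite program that derives $\mathit{out}(L)$, for a list $L$ of this form, iff $L$ codes a pair outside $T$.

The auxiliary predicates never occur negated. Every extended answer set therefore satisfies their rules, and its auxiliary atoms are determined by its other literals. Ground instances with a false guard are never applicable. The new rule for $e$ has an applicable instance iff some rule (1) is applicable. Consequently, deleting the auxiliary atoms is a bijection onto the extended answer sets of $Q(T)\cup\Gamma$, under which the violated rules correspond.

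Put the $x$-facts, $\neg s\gets$, $\neg e\gets e$ and the rules $t_n,t'_n$ in the strong module, and everything else in the weak module. This order respects $\Gamma$ and has $\neg s\gets$ below $s\gets$. The $x$-facts and $\neg e\gets e$ are minimal, so no improvement loses them.

The last three paragraphs of the proof of Theorem 4 use only these properties. So the preferred answer sets correspond to the sets $I_\xi\cup J$ with $\xi\in A(T)$. These contain no positive $y$-literal, and hence their auxiliary atoms do not depend on $\xi$. ∎

**Proof of Theorem 6.** $\boxed{1\Rightarrow2}$ We first show that every improvement $N\sqsubset M$ with $P_N\triangle P_M$ infinite is narrow. Let $G$ be as in Definition 3. By (F2) some rule is lost, and it lies strictly above some $g\in G$. So $\mathit{up}(G)$ is infinite and not an antichain. Since $X$ is not rich, $X\setminus\mathit{up}(G)$ is almost a chain.

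If $G$ were infinite, we could divide it into infinite parts $G'\ni g$ and $G''$. Then $X\setminus\mathit{up}(G')$ would contain $G''$, and would be a wide base showing that $X$ is rich. Hence $G$ is finite, and the improvement is narrow.

Take $\mathcal N$ from Lemma 2. An extended answer set $M$ fails to be preferred iff it is improved by a member of $\mathcal N$, or by $(P_M\triangle E)^\star$ for some finite $E\subseteq X$. Each $(P_M\triangle E)^\star$ is a Borel function of $M$, so this condition is Borel.

It also follows that a literal $l$ belongs to no preferred answer set iff there is a sequence $N_0,N_1,\dots$ such that every extended answer set $M\ni l$ is improved by some $N_i$ or by some such $(P_M\triangle E)^\star$. This is $\boldsymbol\Sigma^1_2$ in $P$. The decision problem is also $\boldsymbol\Sigma^1_2$ by its definition, and so it is $\boldsymbol\Delta^1_2$.

$\boxed{2\Rightarrow3}$ Enumerate the literals as $l_0,l_1,\dots$, and identify sets of literals with points of $2^\omega$. Choose a tree $T$ such that $A(T)$ is the complement of $\mathit{pref}(P)$. Write $Q(T)$ with new atoms, and add $\gets s$, $\gets e$ and all rules $l_i\gets x_i$.

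The first coordinates $\xi$ of branches of $T$ are exactly the members of $\mathit{pref}(P)$, and these are consistent. By Lemma 5, the extended answer sets of the new program are the sets $W_{\xi,\eta}\cup\{l_i\mid\xi(i)=1\}$, for branches $(\xi,\eta)$. Now (F4) gives a program that simulates $P$.

$\boxed{3\Rightarrow4}$ This is immediate.

$\boxed{4\Rightarrow2}$ Let $P'$ simulate $P$. An interpretation $M$ is an answer set of $P'$ iff it is closed under the Gelfond–Lifschitz reduct $(P')^M$ and, for each $l\in M$, no subset of $M\setminus\{l\}$ is closed under that reduct.

Rules are finite. So, for fixed $l$, the pairs $(M,N)$ with $N\subseteq M\setminus\{l\}$ and $N$ closed under $(P')^M$ form a compact set, whose projection is closed. Hence the answer sets of $P'$ form a Borel set. Its image $\mathit{pref}(P)$ under restriction is $\boldsymbol\Sigma^1_1$. Being also $\boldsymbol\Pi^1_1$, it is Borel.

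$\boxed{2\Rightarrow1}$ Let $D$ be a wide base whose complement is infinite and not an antichain. Fill $D$ as in Lemma 6. Outside $D$, place $\neg s\gets$ below $s\gets$. On the remaining places put the other rules of $Q(T)$, the constraint $\gets e$, and fillers, with reserved places for the rules (1).

By Lemma 5, the extended answer sets are the sets $I_\xi$ and the sets $W_{\xi,\eta}$ for branches $(\xi,\eta)$, and each $W_{\xi,\eta}$ improves $I_\xi$. By Lemma 6, nothing else improves $I_\xi$. So $I_\xi$ is preferred iff $\xi\in A(T)$.

The map $\xi\mapsto I_\xi$ is continuous. Choosing $T$ with $A(T)$ not Borel therefore refutes condition 2. Moreover, $s$ belongs to a preferred answer set iff $A(T)\ne\emptyset$, which gives $\boldsymbol\Sigma^1_2$-hardness. ∎
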